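# Error Bounds and Optimal Orderings for Nearest-Neighbour Approximations of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vecchia's approximation makes Gaussian processes scalable by ordering the $n$ observations and conditioning each one on its $m$ nearest predecessors. Guinness (2018) found numerically that a random ordering can be far more accurate than the customary ordering along a coordinate. We prove this, and determine how accurate any ordering can be, for Matérn processes of smoothness $\nu$ on quasi-uniform designs in dimension $d\ge2$. Coordinate orderings have Kullback–Leibler error at least of order $n/m$, whatever the smoothness. A uniformly random ordering has expected error at most of order $nm^{-2-2\nu/d}$, for $m$ between a multiple of $\log\log n$ and a power of $n$. When $\nu+d/2$ is not an integer, no ordering improves on this by more than a constant factor. When it is an integer, the error of a random ordering is stretched-exponentially small in $m$, up to a boundary term.

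## 1 Setting, background and aims

Suppose we wish to evaluate the likelihood of a centred Gaussian process $Y$ observed on a set $\mathcal X\subset\mathbb R^d$ of $n$ points. Once the points are listed in some order $\sigma=(x_1,\dots,x_n)$, the joint density $\pi$ is the product of the conditional densities of $Y(x_i)$ given $Y(A_i)$, where $A_i=\{x_1,\dots,x_{i-1}\}$. Computing these factors directly takes order $n^3$ operations.

**The nearest-neighbour approximation.** Vecchia [13] proposed to replace $A_i$ by the set $N_i$ of the $\min(m,i-1)$ predecessors closest to $x_i$. We allow ties to be broken arbitrarily. This gives the density and the error
$$\pi_\sigma=\prod_{i=1}^n\pi\big(Y(x_i)\mid Y(N_i)\big),\qquad \mathcal E(\sigma)=\mathrm{KL}(\pi\,\|\,\pi_\sigma).$$
Evaluating $\pi_\sigma$ costs $O(nm^3)$. The construction underlies nearest-neighbour Gaussian processes [1] and sparse inverse Cholesky factorizations [11]. See [8] for a general account and [6] for its use in Bayesian optimization.

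**The role of the ordering.** The customary choice is to sort the points by a coordinate or by the sum of the coordinates. We call $\sigma$ a *sweep* if $i\mapsto\zeta\cdot x_i$ is non-decreasing for some unit vector $\zeta$. Datta et al. [1] compared several sweeps and found little difference. Guinness [4] then observed that a random ordering can reduce $\mathcal E$ by a large factor, as can the *maximin* ordering, which always picks the point farthest from those already listed.

The closest theoretical results are those of Schäfer, Katzfuss and Owhadi [11], developed further in [7]. They use the maximin ordering and Green's functions of elliptic operators of integer order with Dirichlet boundary conditions. In that setting, polylogarithmically many neighbours suffice. We know of no earlier proof that a random ordering beats a sweep, and of no lower bound valid for all orderings.

**The model.** Fix $d\ge2$ and $\nu,\kappa>0$, and put
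$$s=\nu+d/2>1,\qquad p=s+d/2 .$$
The process has the Matérn covariance
$$K(x-y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}(\kappa^2+|\omega|^2)^{-s}\,d\omega .$$
Its normalization does not affect $\mathcal E$. The design $\mathcal X\subset[0,1]^d$ has $n\ge2$ points and is quasi-uniform with constant $\beta\ge1$. This means that distinct points are at least $n^{-1/d}/\beta$ apart, and every point of the cube is within $\beta n^{-1/d}$ of $\mathcal X$. Regular grids are an example. The positive constants $c,C$ may change from line to line and depend only on $d,\nu,\kappa,\beta$.

**Aims and contributions.** *We ask how much the ordering matters, and whether a carefully designed ordering can do substantially better than a random one.*

Every sweep has error at least $cn/m$ (Theorem 5). If $s\notin\mathbb N$, every ordering has error at least $cnm^{-2-2\nu/d}$ (Theorem 4). A random ordering attains the latter rate, and a much faster one if $s\in\mathbb N$, up to explicit remainder terms (Theorem 7). Thus it beats all sweeps by an unbounded factor for nearly the whole range of $m$. For $s\notin\mathbb N$ it is also optimal up to a constant, for $m$ up to a power of $n$ (Corollary 12).

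## 2 Decomposition of the error

**Reduction to conditional variances.** Write $V(x|A)$ for the conditional variance of $Y(x)$ given $Y(A)$, and set
$$\delta_i=1-\frac{V(x_i|A_i)}{V(x_i|N_i)}\in[0,1).$$
The reproducing kernel Hilbert space of $K$ is $H^s=H^s(\mathbb R^d)$, with inner product $\langle f,g\rangle=\int\Lambda f\,\Lambda g$, where $\Lambda=(\kappa^2-\Delta)^{s/2}$. We denote its norm by $\|\cdot\|$ and the Lebesgue norms by $\|\cdot\|_1,\|\cdot\|_2$. Since $V(x|A)$ is the squared distance from $K(\cdot-x)$ to the span of $\{K(\cdot-y):y\in A\}$, we have the classical formula
$$V(x|A)^{-1}=\min\{\|f\|^2:\ f(x)=1,\ f=0\text{ on }A\}.\tag{1}$$

**Lemma 1.** *For every ordering,*
$$\frac12\sum_i\delta_i\ \le\ \mathcal E(\sigma)\ \le\ \sum_i\Big(\delta_i+C\log n\cdot\mathbf 1\{\delta_i>1/2\}\Big).$$

**Proof.** The chain rule gives $\mathcal E(\sigma)=-\frac12\sum_i\log(1-\delta_i)$. Testing (1) with a bump of radius $n^{-1/d}/\beta$ gives $V(x_i|A_i)\ge cn^{-2\nu/d}$, while $V(x_i|N_i)\le K(0)$. Hence $-\log(1-\delta_i)\le C\log n$. Finally, $-\log(1-t)$ is at least $t$, and at most $2t$ when $t\le1/2$. ∎

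**Some facts about the norm.** A dilation of space changes $\kappa$ and multiplies the norm by a constant. We will therefore use estimates that are uniform in $\kappa$.

Balls $B(z,r)$ are open, and $B_r=B(0,r)$. Fix $\chi\in C_c^\infty(B_{3/4})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Put $\chi_r=\chi((\cdot-z)/r)$ and $\psi_r=1-\chi_r$, where $z$ is the centre of the ball under discussion.

Let $[g]_B$ be the Sobolev–Slobodeckij seminorm of order $s$ on $B$, which is $\|\nabla^sg\|_{L^2(B)}$ when $s\in\mathbb N$. Then $\|g\|\asymp[g]_{\mathbb R^d}+\kappa^s\|g\|_2$. If a family of balls has overlap at most $M$, then $\sum_B[g]_B^2\le M[g]_{\mathbb R^d}^2$. For $s\in\mathbb N$,
$$\|g\|^2=\int\sum_{j=0}^s\binom sj\kappa^{2(s-j)}|\nabla^jg|^2,\tag{2}$$
and we call the same integral over a set $U$ the *energy of $g$ on $U$*.

A set is *$\ell$-dense in $U$* if every point of $U$ is within distance $\ell$ of it. It *fills* $B(z,r)$ if it is $\theta r$-dense in some cube of side $r/(2\sqrt d)$ containing $z$. Here $\theta=\theta(d,s)\le1/4$ is a small constant fixed in the appendix. In particular, a set that is $\ell$-dense in $[0,1]^d$ fills $B(z,r)$ whenever $z\in[0,1]^d$ and $\ell/\theta\le r\le1$.

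**Lemma 2.** *The following hold with constants independent of $\kappa$.*

*(a) If $f,g\in H^s$ have disjoint supports, one of them compact, then*
$$\langle f,g\rangle=\iint J(y-y')f(y)g(y')\,dy\,dy'.$$
*For $s\in\mathbb N$ we have $J=0$. Otherwise $J$ has constant sign, $|J(y)|\le C|y|^{-d-2s}$, and $|J(y)|\ge c|y|^{-d-2s}$ when $\kappa|y|\le1$.*

*(b) If $g\in H^s$ vanishes on a set that fills $B=B(z,r)$, then*
$$\|\chi_rg\|\le C\big([g]_B+\kappa^s\|g\|_{L^2(B)}\big)\le C\|g\|,\qquad |g(y)|\le Cr^{-d/2}(r+|y-z|)^s\|g\|.$$
*If $s\in\mathbb N$, then also $\|\nabla^jg\|_{L^2(B)}\le Cr^{s-j}[g]_B$ for $j\le s$.*

*(c) If the zero set of $g\in H^s$ fills $B(z,r)$ for every $z\in U$, then $\|g\|_{L^2(U)}\le Cr^s\|g\|$.*

*(d) If $\varphi\in C_c^\infty$ and the points $y_b$ are at least $a$ apart, then*
$$\Big\|\sum_b\alpha_b\,\varphi\big((\cdot-y_b)/a\big)\Big\|\le C_\varphi(1+\kappa a)^sa^{-\nu}|\alpha|,$$
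*where $|\alpha|$ is the Euclidean norm.*

Parts (b) and (c) are forms of the zeros lemma of scattered data approximation [10]. We give a proof in the appendix.

## 3 Lower bounds on the approximation error

Let $S_i=N_i\cup\{x_i\}$. Let $\Pi_\tau$ be the orthogonal projection onto the span of $K(\cdot-x_1),\dots,K(\cdot-x_\tau)$, so that $\Pi_\tau f$ is the interpolant of $f$ of least norm at the first $\tau$ points. Both lower bounds rest on one observation: if two functions never meet in a set $S_i$, any interaction between them contributes to the error.

**Lemma 3.** *Let $(u_b)$ and $(v_b)$ be finite families in $H^s$ such that, for all $\alpha$,*
$$\Big\|\sum_b\alpha_bu_b\Big\|\le M_u|\alpha|,\qquad \Big\|\sum_b\alpha_bv_b\Big\|\le M_v|\alpha|.$$
*Suppose that, for all $b$ and $i$, at least one of $u_b,v_b$ vanishes on $S_i$. Then, for any times $\tau_b\le n$,*
$$\sum_b\langle\Pi_{\tau_b}u_b,\Pi_{\tau_b}v_b\rangle^2\le8M_u^2M_v^2\,\mathcal E(\sigma).$$

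**Proof.** Let $q_i$ and $\hat q_i$ be the normalized residuals of $K(\cdot-x_i)$ after projection onto the kernels centred in $A_i$ and in $N_i$, respectively. The $q_i$ are orthonormal, and $\langle q_i,\hat q_i\rangle^2=1-\delta_i$. A function $g$ vanishing on $S_i$ is orthogonal to $\hat q_i$, so $\langle q_i,g\rangle^2\le\delta_i\|g\|^2$. Applying this to linear combinations gives
$$\sum_{b:\,u_b|_{S_i}=0}\langle q_i,u_b\rangle^2\le M_u^2\delta_i,$$
and likewise for $(v_b)$. By the Cauchy–Schwarz and Bessel inequalities,
$$\Big|\sum_{i\le\tau_b}\langle q_i,u_b\rangle\langle q_i,v_b\rangle\Big|\le M_v\Big(\sum_{i:\,u_b|_{S_i}=0}\langle q_i,u_b\rangle^2\Big)^{1/2}+M_u\Big(\sum_{i:\,v_b|_{S_i}=0}\langle q_i,v_b\rangle^2\Big)^{1/2}.$$
Squaring and summing over $b$ gives the bound $4M_u^2M_v^2\sum_i\delta_i$. We conclude by Lemma 1. ∎

For the rest of this section we dilate space by $D=n^{1/d}$. The domain becomes $[0,D]^d$, the spacing is of order one, and the norm has parameter $\kappa/D$. We call $[D/4,3D/4]^d$ the *core*. Set
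$$a=C_0m^{1/d},$$
where $C_0$ is a large constant. We choose $C_0$ first and then take $m/n$ small, so that both $1/a$ and $a/D$ are as small as needed.

Let $v$ be a fixed smooth bump, dilated by $a$ and supported in the core. If $g\in H^s$ vanishes on $\mathcal X$, then
$$|\langle g,v\rangle|\le C\|g\|\big(a^{d/2-2s}+a^dD^{-p}\big).\tag{3}$$
To see this, write $\langle g,v\rangle=\int g\,\Lambda^2v$. Inside the domain, use Lemma 2(c) and $\|\Lambda^2v\|_2\le Ca^{d/2-2s}$. Outside it, with $z$ the centre of the domain, Lemma 2(a) and (b) give
$$|\Lambda^2v(y)|\le Ca^d(D+|y-z|)^{-d-2s},\qquad |g(y)|\le CD^{-d/2}(D+|y-z|)^s\|g\|.$$
Integrating the product yields the second term of (3).

Finally, let $r_i$ be the largest distance from $x_i$ to a point of $S_i$. Then $S_i$ lies in the closure of $B(x_i,r_i)$, and this open ball contains at most $m$ points of $A_i$.

### 3.1 A bound for arbitrary orderings

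**Theorem 4.** *Assume $s\notin\mathbb N$ and $1\le m\le c\sqrt n$. Then every ordering satisfies*
$$\mathcal E(\sigma)\ge c\,n\,m^{-2-2\nu/d}.$$

**Proof.** Partition space into cubic cells of side $a$. For large $C_0$, each cell in the core contains more than $m$ design points. Group the cells into cubic blocks of side $(2L+1)a$, with $L=\lceil5\sqrt d\rceil$. Choose at least $cn/a^d$ disjoint pairs of adjacent blocks in the core.

Say that a block *saturates* at the first time $\tau$ at which each of its cells contains more than $m$ of the points $x_1,\dots,x_\tau$. In a given pair, call *early* the block that saturates first, and let $\tau$ be its saturation time. The other block has a cell $Q$ containing at most $m$ of $x_1,\dots,x_\tau$.

Fix a non-zero smooth bump with values in $[0,1]$, supported inside the unit cell. Let $v$ be its rescaled copy on the central cell of the early block, and $f$ its rescaled copy on $Q$. Define
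$$u=f-\sum_{j\le\tau,\ x_j\in Q}f(x_j)\,\chi\big(\beta(\cdot-x_j)\big).$$
The only design points where $u$ can be non-zero are the $x_j\in Q$ with $j>\tau$.

We claim that $u$ or $v$ vanishes on each $S_i$. Otherwise $i>\tau$, $r_i\ge La/2$, and $S_i$ contains a point $y$ of the central cell of the early block. A homothety centred at $y$ shrinks $B(x_i,r_i)$ to a ball of radius $La/4$. This ball lies both in $B(x_i,r_i)$ and in the early block. It contains a whole cell, hence more than $m$ points of $A_i$, which is a contradiction.

Next we estimate
$$\langle\Pi_nu,\Pi_nv\rangle=\langle f,v\rangle+\langle u-f,v\rangle-\langle u-\Pi_nu,v\rangle .$$
By Lemma 2(a), $|\langle f,v\rangle|\ge ca^{d-2s}$. The second term has modulus at most
$$\|u-f\|_2\|\Lambda^2v\|_2\le C\sqrt m\,a^{d/2-2s}.$$
By (3), the third term satisfies the same bound, because $\|u\|\le C\sqrt m$ by Lemma 2(d), and $a^2\le D$ by the assumption on $m$. These constants do not depend on $C_0$. Since $\sqrt m=(a/C_0)^{d/2}$, a large $C_0$ gives
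$$|\langle\Pi_nu,\Pi_nv\rangle|\ge ca^{d-2s}.$$

Apply Lemma 3 to the functions $(u,v)$ from all the pairs of blocks. Lemma 2(d) allows $M_u^2=Cm$ and $M_v^2=Ca^{d-2s}$, so
$$\mathcal E(\sigma)\ge c\,\frac n{a^d}\cdot\frac{a^{2d-4s}}{m\,a^{d-2s}}\ge c\,n\,m^{-1-2s/d}.$$
Since $1+2s/d=2+2\nu/d$, this is the claim. ∎

### 3.2 The case of sweeps

A sweep has no long-range conditioning sets in the bulk of the domain. We can then take both test functions smooth, which gives a much larger bound.

**Theorem 5.** *For every $\nu>0$ and $1\le m\le cn$, every sweep satisfies*
$$\mathcal E(\sigma)\ge c\,n/m .$$

When $s\in\mathbb N$, functions with disjoint supports are orthogonal. However, they interact once they are interpolated from a half-space. This is the content of the next lemma, proved in the appendix. Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and let $\mathbb H=\{t\le0\}$.

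**Lemma 6.** *Let $s\in\mathbb N$. There are $u,v\in C_c^\infty(\mathbb R^d)$ with disjoint supports, and a number $\lambda\ne0$, with the following property. Suppose that $\kappa_k>0$ tends to zero, and that the finite sets $Z_k\subset\mathbb H$ satisfy $\operatorname{dist}(x,Z_k)\to0$ for every $x\in\mathbb H$. Then, for the norm with parameter $\kappa_k$, the inner product of the least-norm interpolants of $u$ and $v$ on $Z_k$ tends to $\lambda$.*

**Proof of Theorem 5.** Suppose that $S_i$ contains a point $y$ of the core. The open half-ball
$$B(x_i,r_i)\cap\{x:\zeta\cdot x<\zeta\cdot x_i\}$$
contains at most $m$ design points, and its closure contains $y$. Shrinking it towards $y$ gives a half-ball of radius $\min(r_i,D/8)$ inside the domain. Quasi-uniformity and $m\le cn$ then force $r_i\le Cm^{1/d}$.

Take fixed $u,v\in C_c^\infty$ with disjoint supports, and set
$$u_b=u\big((\cdot-y_b)/a\big),\qquad v_b=v\big((\cdot-y_b)/a\big),$$
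where $y_b$ ranges over $a\mathbb Z^d\cap[D/3,2D/3]^d$. For large $C_0$, no $S_i$ meets the supports of both $u_b$ and $v_b$. Thus Lemma 3 applies with $M_u^2=M_v^2=Ca^{d-2s}$. There are at least $cn/a^d$ indices $b$, so it suffices to arrange
$$|\langle\Pi_{\tau_b}u_b,\Pi_{\tau_b}v_b\rangle|\ge ca^{d-2s}.\tag{4}$$

If $s\notin\mathbb N$, take $u,v$ non-negative and non-zero, and $\tau_b=n$. By Lemma 2(a) and (3), the left side of (4) is at least
$$a^{d-2s}\big(c-Ca^{-s}-C(a/D)^p\big),$$
which suffices.

If $s\in\mathbb N$, take $u,v$ from Lemma 6, with the $t$ axis along $\zeta$. Let $\tau_b$ be the number of design points with $\zeta\cdot x\le\zeta\cdot y_b$. Translate by $-y_b$ and contract by $a$. The first $\tau_b$ points then lie in $\mathbb H$ and are $(C/a)$-dense in $\mathbb H\cap B_{cD/a}$, and the parameter becomes $\kappa a/D$. Lemma 6 applies to every sequence of such configurations with $1/a\to0$ and $a/D\to0$. Hence (4) holds with $c=|\lambda|/2$, uniformly, once these two quantities are small enough. ∎

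The assumption $d\ge2$ is needed here. For $d=1$ and $\nu=1/2$ the process is Markov, and a sweep is exact with $m=1$.

## 4 The case of a random ordering

Define
$$\varepsilon(m)=\begin{cases}m^{-2-2\nu/d}&\text{if }s\notin\mathbb N,\\[2pt] \exp\big(-c\,(m/\log(2m))^{1/d}\big)&\text{if }s\in\mathbb N.\end{cases}$$

**Theorem 7.** *If $\sigma$ is uniformly random and $1\le m\le n$, then*
$$\mathbb E\,\mathcal E(\sigma)\le C\Big(n\,\varepsilon(m)+n\,e^{-cm}\log n+(n/m)^{1-1/d}\log^3n\Big).$$

The second term comes from rare unfavourable configurations of neighbours. The third comes from the boundary of the cube.

The proof quantifies the *screening effect* [12], by which nearby observations make distant ones almost irrelevant. In a random ordering the predecessors typically surround the new point. Unlike maximin predecessors, however, they have both clusters and holes. Our estimates therefore use no separation between predecessors at their own scale, and they allow holes that grow with the distance from the new point.

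### 4.1 Localizing the error

Let $A$ be finite, $B=B(z,R)$ and $x\in B\setminus A$. Let $w$ minimize $\|w\|$ subject to $w(x)=1$ and $w=0$ on $A\cup B^c$. Then $w$ is orthogonal to every function vanishing on $A\cup B^c\cup\{x\}$. Set
$$\delta(x,A,B)=1-\frac1{V(x|A\cap B)\,\|w\|^2}.$$
By (1), for any ball $B$ containing $x_i$,
$$A_i\cap B\subset N_i\quad\Longrightarrow\quad\delta_i\le\delta(x_i,A_i,B).\tag{5}$$

**Lemma 8.** *The following hold with constants independent of $\kappa$.*

*(a) If $A$ fills $B$, then*
$$\delta(x,A,B)^{1/2}\|w\|\le C\big(R^{-p}\|w\|_1+\|\psi_{R/2}w\|\big).$$
*If moreover $s\in\mathbb N$, then $\delta(x,A,B)\|w\|^2$ is at most $C$ times the energy of $w$ outside $B(z,R/2)$.*

*(b) If $x\in B(z,r/4)$, then*
$$\|\psi_rw\|\le C\big(r^{-s}\|w\|_{L^2(B(z,r/4)^c)}+r^{-p}\|w\|_1\big).$$

Part (b) is a Caccioppoli inequality with a non-local term, of the kind used for fractional minimizers in [2]. Its proof is in the appendix.

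**Proof of (a).** Let $f$ be the minimizer in (1) for the set $A\cap B$, and put $g=w-f$. Since $g$ vanishes on $(A\cap B)\cup\{x\}$, we have $\langle f,g\rangle=0$ and $\langle w,\chi_Rg\rangle=0$. Hence
$$\delta(x,A,B)\|w\|^2=\|g\|^2=\langle w,\psi_Rg\rangle .$$
Lemma 2(b) gives $\|\psi_Rg\|\le C\|g\|$. For $s\in\mathbb N$, the energy bound follows from (2), since $\psi_Rg$ vanishes on $B(z,R/2)$.

In general, split $w=\psi_{R/2}w+\chi_{R/2}w$. The first part contributes at most $C\|\psi_{R/2}w\|\|g\|$. The second is supported in $B(z,3R/8)$. By Lemma 2(a) and (b), it contributes at most
$$C\|w\|_1\int_{|y-z|\ge R/2}\frac{|g(y)|}{|y-z|^{d+2s}}\,dy\le CR^{-p}\|w\|_1\|g\|.$$
Dividing by $\|g\|$ gives the claim. ∎

### 4.2 Screening in the interior

**Proposition 9.** *There is $\eta=\eta(d,s)>0$ with the following property. Let $R=2^q\rho$ for an integer $q\ge1$. Suppose that $A$ is $\eta\sqrt{\rho r}$-dense in $B(x,r)$ for each $r\in\{\rho,2\rho,4\rho,\dots,R\}$. Then*
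$$\delta\big(x,A,B(x,R)\big)\le C(\rho/R)^{2p}.$$

**Proof.** Translate and dilate so that $x=0$ and $\rho=1$, and assume $\eta\le\theta/4$. Below, $r$ ranges over $1,2,4,\dots$. For every such $r$, the set $A\cup B_R^c$ is $\eta\sqrt r$-dense in $B_r$. Define
$$M=\sup_r\,r^p\|\psi_rw\|,$$
which is finite because $w$ has compact support.

On the annulus $r\le|y|\le2r$ we have $w=\psi_rw$. The zero set of $\psi_rw$ fills every ball of radius $2\eta\sqrt r/\theta$ centred in this annulus. Lemma 2(c) gives
$$\|w\|_{L^2(r\le|y|\le2r)}\le C\eta^sr^{s/2}\|\psi_rw\|\le C\eta^sM\,r^{-d/2-s/2}.$$
It also gives $\|w\|_{L^2(B_1)}\le C\|w\|$. Summing over the annuli,
$$\|w\|_1\le C\|w\|+C\eta^sM,\qquad \|w\|_{L^2(B_r^c)}\le C\eta^sM\,r^{-d/2}.$$

By Lemma 8(b), it follows that $r^p\|\psi_rw\|\le C\|w\|+C\eta^sM$ for $r\ge4$. For $r=1,2$, the same holds by Lemma 2(b). These constants do not depend on $\eta$, so a small $\eta$ gives $M\le C\|w\|$, and then $\|w\|_1\le C\|w\|$. Lemma 8(a) concludes the proof. ∎

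For $s\in\mathbb N$ we use the annulus argument for the decay of Lagrange functions, as in [5, 9]. It is enough that some of the annuli be well covered.

**Proposition 10.** *Let $s\in\mathbb N$ and $\ell\le R\le1$, and suppose that $A$ fills $B(x,R)$. Consider the shells $\{y:3j\ell\le|y-x|<3(j+1)\ell\}$, $j\ge0$, that lie in $B(x,R/2)$. If $A$ is $\theta\ell$-dense in $G$ of them, then*
$$\delta\big(x,A,B(x,R)\big)\le Ce^{-cG}.$$

**Proof.** Let $W(r)$ be the energy of $w$ outside $B(x,r)$. Consider one of the $G$ shells, and write its radii as $r-\ell$ and $r+2\ell$. Take a cutoff $\varphi$ equal to one on $B(x,r)$ and zero outside $B(x,r+\ell)$, with $|\nabla^j\varphi|\le C\ell^{-j}$ for $j\le s$.

Minimality gives $\|w\|\le\|\varphi w\|$. Thus $W(r)$ is at most the energy of $\varphi w$ on $\{r\le|y-x|\le r+\ell\}$. Cover this annulus by balls of radius $\ell$ centred in it, with bounded overlap. These balls lie in the shell and are filled by $A$. The Leibniz rule, Lemma 2(b) and $\kappa\ell\le\kappa$ give
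$$W(r+2\ell)\le W(r)\le C\big(W(r-\ell)-W(r+2\ell)\big).$$
So $W$ contracts by a factor $C/(C+1)$ across each of the $G$ shells. Lemma 8(a) concludes the proof. ∎

### 4.3 Screening near the boundary

Near the boundary the predecessors do not surround the new point. We use instead a bound on the sum over all possible new points.

**Proposition 11.** *Let $z\in[0,1]^d$, $R\le1$ and $B=B(z,R)$. Suppose that $A\subset\mathcal X$ is $\ell$-dense in $[0,1]^d$, with $n^{-1/d}\le\ell\le\theta R$. Then*
$$\sum_{x\in(\mathcal X\setminus A)\cap B(z,R/8)}\delta(x,A,B)\le Cn\ell^d .$$

**Proof.** Write $w_x$ for the minimizer associated with $x$, and $\hat w_x=w_x/\|w_x\|$. Since $w_x$ vanishes outside $B$, we have $\|w_x\|_1\le CR^{d/2}\|w_x\|_2$. The two parts of Lemma 8 therefore give
$$\delta(x,A,B)\le CR^{-2s}\|\hat w_x\|_2^2.\tag{6}$$

Let $\mathcal V$ be the subspace of $H^s$ of functions vanishing on $A\cup B^c$. For $g\in\mathcal V$, orthogonality and then minimality give
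$$|\langle\hat w_x,g\rangle|=|g(x)|\,\|w_x\|\le\big\|\chi\big(\theta(\cdot-x)/\ell\big)\,g\big\|.$$
The balls $B(x,\ell/\theta)$ are filled by $A$ and have overlap at most $Cn\ell^d$. By Lemma 2(b),
$$\sum_x\langle\hat w_x,g\rangle^2\le Cn\ell^d\|g\|^2 .$$

Now take for $g$ the element of $\mathcal V$ representing evaluation at $y\in B$. Its norm is at most $CR^\nu$, by Lemma 2(b) applied to a ball of radius $R$ adjacent to $B$. Hence $\sum_x\hat w_x(y)^2\le Cn\ell^dR^{2\nu}$. Integrate over $y\in B$ and use (6), noting that $2\nu+d=2s$. ∎

### 4.4 Averaging over the ordering

**Proof of Theorem 7.** We have $\delta_{k+1}=0$ for $k\le m$. Fix $m<k<n$, and put
$$x=x_{k+1},\qquad A=A_{k+1},\qquad R=c_0(m/k)^{1/d},$$
with $c_0\le1$ a small constant. Given $x$, the set $A$ is a uniform $k$-subset of $\mathcal X\setminus\{x\}$.

*Sampling estimates.* The ball $B(x,R)$ contains at most $CnR^d$ design points other than $x$. For small $c_0$, the mean of $|A\cap B(x,R)|$ is therefore at most $m/6$. A union bound over $(m+1)$-subsets gives
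$$\mathbb P\big(A\cap B(x,R)\not\subset N_{k+1}\big)\le\frac{(m/6)^{m+1}}{(m+1)!}\le2^{-m}.$$
By Lemma 1, these events contribute at most $Cn2^{-m}\log n$ in total. Outside them, (5) applies to every ball that contains $x$ and lies in $B(x,R)$.

The probability that $A$ misses $M$ given points of $\mathcal X\setminus\{x\}$ is at most $e^{-kM/n}$. Taking a union bound over a net, for $\ell\le\min(r,1)$ we obtain
$$\mathbb P\big(A\text{ is not }\ell\text{-dense in }B(x,r)\cap[0,1]^d\ \big|\ x\big)\le C(r/\ell)^de^{-ck\ell^d}.\tag{7}$$
When $\ell$ is at most a constant multiple of $n^{-1/d}$, this holds trivially for large $C$.

*Interior points.* Condition on an $x$ with $B(x,R)\subset[0,1]^d$, and write $\delta=\delta(x,A,B(x,R))$. If $k\rho^d\ge1$, then by (7) the hypothesis of Proposition 9 fails with probability at most
$$\sum_{j\ge0}C2^{jd/2}\exp\big(-c2^{jd/2}k\rho^d\big)\le Ce^{-ck\rho^d}.$$
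The last bound is trivial if $k\rho^d<1$. Given $t\in(0,1)$, take the largest admissible $\rho$ for which Proposition 9 gives $\delta\le t$. Then $\rho\ge cRt^{1/(2p)}$, so
$$\mathbb P(\delta>t)\le C\exp\big(-cm\,t^{d/(2p)}\big).$$
Since $2p/d=2+2\nu/d$, we conclude that
$$\mathbb E\delta\le Cm^{-2-2\nu/d},\qquad \mathbb P(\delta>1/2)\le Ce^{-cm}.\tag{8}$$

Suppose now that $s\in\mathbb N$. Set $\ell=C_1(\log(2m)/k)^{1/d}$ and $T=\lfloor R/(6\ell)\rfloor$, where we may assume $T\ge1$. Call a shell of Proposition 10 *bad* if $A$ is not $\theta\ell$-dense in it. If at least $T/2$ of the $T$ shells are bad, then at least $\lceil T/4\rceil$ pairwise non-adjacent shells are bad. In that case $A$ misses that many disjoint balls of radius $\theta\ell/2$, centred on a fixed net of at most $Cm$ points. For large $C_1$, this has probability at most
$$\big(Cm\,e^{-ck\ell^d}\big)^{\lceil T/4\rceil}\le e^{-T}.$$
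By (7), $A$ fails to fill $B(x,R)$ with probability at most $Ce^{-cm}$. Proposition 10 thus gives $\mathbb E\delta\le C\varepsilon(m)$ in this case too.

By Lemma 1 and (8), interior points contribute at most $Cn\big(\varepsilon(m)+e^{-cm}\log n\big)$ in total.

*Points near the boundary.* Cover the points of the cube within distance $R$ of its boundary by $CR^{1-d}$ balls $B(z,R/16)$, with $z\in[0,1]^d$. If $x\in B(z,R/16)$, then $B(z,R/2)\subset B(x,R)$.

Set $\ell=C_2(\log n/k)^{1/d}$ with $C_2$ large. If $\ell\le\theta R/2$, then by (7) the set $A$ is $\ell$-dense in the cube with probability at least $1-C/n$. On this event Proposition 11 gives, for every $z$,
$$\sum_{x'\in(\mathcal X\setminus A)\cap B(z,R/16)}\delta\big(x',A,B(z,R/2)\big)\le Cn\ell^d .$$
If $\ell>\theta R/2$, the same bound always holds, by counting the terms.

Given $A$, the point $x$ is uniform on $\mathcal X\setminus A$. Each term of the upper bound in Lemma 1 is at most $C\delta_i\log n$. The contribution of these points at step $k+1$ is therefore at most
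$$C\log n\Big(\frac{R^{1-d}\,n\ell^d}{n-k}+\frac1n\Big)\le C\Big(\frac nm\Big)^{1-1/d}\log^2n\,\Big(\frac1k+\frac1{n-k}\Big).$$
Summing over $k$ gives the last term of the theorem. ∎

## 5 Optimal orderings

**Corollary 12.** *Let $\sigma$ be uniformly random, and let $m\ge C_*\log\log n$ for a large enough constant $C_*$.*

*(a) For every $\nu>0$, if $n\to\infty$ and $m=o(n/\log^{3d}n)$, then*
$$\frac{\mathbb E\,\mathcal E(\sigma)}{\min_{\sigma'\text{ a sweep}}\mathcal E(\sigma')}\longrightarrow0 .$$

*(b) Let $s\notin\mathbb N$ and fix $\gamma<1/(d+2\nu+1)$. For $n$ large and $m\le n^\gamma$,*
$$c\,n\,m^{-2-2\nu/d}\ \le\ \min_{\sigma'}\mathcal E(\sigma')\ \le\ \mathbb E\,\mathcal E(\sigma)\ \le\ C\,n\,m^{-2-2\nu/d},$$
*where the minimum is over all $n!$ orderings.*

**Proof.** For large $C_*$, the second term in Theorem 7 is at most $Cne^{-cm/2}$. By Theorem 5, the ratio in (a) is then at most
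$$C\big(m\,\varepsilon(m)+m\,e^{-cm/2}+(m/n)^{1/d}\log^3n\big),$$
which tends to zero. In the range of (b), both remainder terms of Theorem 7 are $O(nm^{-2-2\nu/d})$. Theorem 4 applies because $\gamma<1/2$. ∎

In practice the ordering is drawn once. In the range of (b), Markov's inequality shows that a single draw is within a factor $C/t$ of the best ordering with probability at least $1-t$. In particular, the maximin ordering can gain at most a constant factor there.

As an example, take $d=2$ and a small target error $\epsilon$ per observation, in the regime where the remainder terms are negligible.

- For the exponential covariance ($\nu=1/2$), a sweep needs $m\gtrsim\epsilon^{-1}$, while a random ordering needs $m\asymp\epsilon^{-1/3}$. The cost $nm^3$ falls from at least order $n\epsilon^{-3}$ to order $n\epsilon^{-1}$.
- For the Whittle covariance ($\nu=1$), a sweep still needs $m\gtrsim\epsilon^{-1}$, while $m=O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ suffices for a random ordering.

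## 6 Extensions and open questions

We prove optimality among all orderings only for $s\notin\mathbb N$ and in the range of Corollary 12(b). For $s\in\mathbb N$ we separate random orderings from sweeps, but have no matching lower bound. For larger $m$ the boundary term dominates Theorem 7, and we do not claim that it is sharp. An ordering that treats the boundary separately might do better there. Our results also leave open the constant-factor comparison between random and maximin orderings.

It would be useful to treat strongly clustered designs, noisy observations, and the grouped conditioning sets of [4]. Lemma 3 holds for arbitrary conditioning sets, and may help in comparing rules other than nearest neighbours.

## A Deferred proofs

### A.1 Proof of Lemma 2: basic estimates

(a) For $s\in\mathbb N$, use (2). Otherwise, for $\mu\ge0$,
$$\mu^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-t\mu}-\sum_{j\le\lfloor s\rfloor}\frac{(-t\mu)^j}{j!}\Big)\frac{dt}{t^{1+s}}.$$
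The integrand has constant sign, so we may insert $\mu=\kappa^2+|\omega|^2$ in the Fourier expression of $\langle f,g\rangle$ and apply Fubini's theorem. The polynomial terms correspond to differential operators, and vanish because the supports are disjoint. The exponential term is a heat kernel, and gives
$$J(y)=\frac1{\Gamma(-s)}\int_0^\infty(4\pi t)^{-d/2}e^{-\kappa^2t-|y|^2/(4t)}\frac{dt}{t^{1+s}}.$$
Substituting $t=|y|^2t'$ yields both bounds. This computation is valid in any dimension, for any non-integer $s>0$, and also for $\kappa=0$.

(b) Rescale so that $B=B_1$, and let $Z$ be the zero set of $g$ in $B$. Let $P$ be a polynomial of degree less than $s$. By equivalence of norms, $\sup_B|P|$ and $\sup_B|\nabla P|$ are at most a constant times the supremum of $|P|$ on the cube in the definition of filling. Hence
$$\sup_B|P|\le C\sup_Z|P|+C\theta\sup_B|P|.$$
We fix $\theta$ so that the last term can be absorbed.

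The Bramble–Hilbert lemma, which holds for integer and fractional orders [3], provides such a polynomial with $\|g-P\|_{H^s(B)}\le C[g]_B$. Since $s>d/2$, also $\sup_B|g-P|\le C[g]_B$. Thus $|P|\le C[g]_B$ on $Z$, hence on $B$, and
$$\|g\|_{H^s(B)}\le C[g]_B.\tag{9}$$
This gives the derivative bounds and $[\chi g]_{\mathbb R^d}\le C[g]_B$, and therefore the bound on $\|\chi g\|$.

For the pointwise bound, take polynomials $P_j$ of degree less than $s$ with $|g-P_j|\le C2^{j\nu}\|g\|$ on $B_{2^j}$. By (9) we may take $P_0=0$. Then $|P_{j+1}-P_j|\le C2^{j\nu}\|g\|$ on $B_{2^j}$, and so
$$|P_{j+1}-P_j|\le C2^{j\nu}2^{(k-j)s}\|g\|\qquad\text{on }B_{2^k},\quad k\ge j.$$
Summing over $j<k$ and using $\nu<s$ gives $|g|\le C2^{ks}\|g\|$ on $B_{2^k}$.

(c) The balls of radius $r$ centred on a maximal $r$-separated subset of $U$ cover $U$ with bounded overlap. On each of them, (9) gives $\|g\|_{L^2(B)}\le Cr^s[g]_B$. Square and sum.

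(d) Rescale to $a=1$. The norm is then at most $C(1+\kappa a)^s$ times the usual $H^{\lceil s\rceil}$ norm, and the supports have bounded overlap. ∎

### A.2 Proof of Lemma 8(b): the Caccioppoli inequality

Rescale so that $z=0$ and $r=1$, and put $F=\|w\|_{L^2(B_{1/4}^c)}+\|w\|_1$. We must show that $\|\psi_1w\|\le CF$.

*Step 1: a commutator bound.* Since $s>1$, the symbol $l(\omega)=(\kappa^2+|\omega|^2)^{s/2}$ satisfies
$$|l(\omega+\xi)-l(\omega)|\le C\big(|\xi|\,l(\omega)^{1-1/s}+|\xi|^s\big).$$
Let $\varphi\in C_c^\infty$. By the Plancherel theorem and the Minkowski and Hölder inequalities,
$$\|\Lambda(\varphi f)-\varphi\Lambda f\|_2\le C\Big(\int|\hat\varphi(\xi)|\big(|\xi|+|\xi|^s\big)\,d\xi\Big)\Big(\|f\|^{1-1/s}\|f\|_2^{1/s}+\|f\|_2\Big).\tag{10}$$
The left side is unchanged if $\varphi$ is replaced by $1-\varphi$.

*Step 2: nested cutoffs.* Let $t_j=(1+2^{-j})/4$ and $\phi_0=\psi_1$. For $j\ge1$, let $\phi_j$ be smooth with values in $[0,1]$, equal to zero on $B_{t_j}$ and to one outside $B_{(t_j+t_{j-1})/2}$. We choose its derivatives of order $k$ to be bounded by $C_k2^{jk}$. The integral in (10) for $\varphi=1-\phi_j$ is then at most $M^{j+1}$, for a constant $M=M(d,s)$.

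Put $g_j=\phi_jw$, $a_j=\|g_j\|$ and $T_j=\Lambda\phi_j-\phi_j\Lambda$. We have $g_j=\phi_jg_{j+1}$ and $\|g_j\|_2\le F$. Moving $\phi_j$ from one factor to the other gives
$$a_j^2=\int T_jg_{j+1}\,\Lambda g_j-\int\Lambda g_{j+1}\,T_jg_j+\langle g_{j+1},\phi_jg_j\rangle .$$

The function $\phi_jg_j$ vanishes on $A\cup B^c\cup\{x\}$, so it is orthogonal to $w$. The last term therefore equals $-\langle(1-\phi_{j+1})w,\phi_jg_j\rangle$. These two functions have supports at distance at least $2^{-j}/16$. By Lemma 2(a) and the Cauchy–Schwarz inequality, this term has modulus at most $C2^{j(d/2+2s)}\|w\|_1\|g_j\|_2$. Using (10) and enlarging $M$, we obtain
$$a_j^2\le M^{j+1}\Big[\big(a_{j+1}^{1-1/s}F^{1/s}+F\big)a_j+a_{j+1}\big(a_j^{1-1/s}F^{1/s}+F\big)+F^2\Big].$$

*Step 3: iteration.* Every term in the bracket has total degree two and contains a positive power of $F$. By Young's inequality, for each $\epsilon>0$,
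$$a_j^2\le\epsilon\,a_{j+1}^2+C_\epsilon M^{2sj}F^2 .$$
Moreover, (10) gives $a_j\le CM^j(\|w\|+\|w\|_2)$. Choose $\epsilon=M^{-2s}/2$. Then $\epsilon^ja_j^2\to0$, and iterating yields $a_0^2\le2C_\epsilon F^2$. ∎

### A.3 Proof of Lemma 6: interpolation from a half-space

Fix $\vartheta\in C_c^\infty(\mathbb R)$ equal to one near zero. Given $f\in C_c^\infty(\mathbb R^{d-1})$, let $u_f(t,y)=\vartheta(t)f(y)$, and let $g_k$ be its least-norm interpolant on $Z_k$. We use the unitary Fourier transform in $y$. We claim that
$$\|g_k\|^2\longrightarrow I(f):=\int_{\mathbb H}|\nabla^su_f|^2+c_s\int|\xi|^{2s-1}|\hat f(\xi)|^2\,d\xi,\tag{11}$$
where
$$c_s=\min\Big\{\int_0^\infty\sum_{j=0}^s\binom sj|h^{(j)}|^2:\ h\in H^s(0,\infty),\ h(0)=1,\ h^{(j)}(0)=0\text{ for }1\le j<s\Big\}>0 .$$

*Step 1: the upper bound.* Let $g\in H^s$ equal $u_f$ on $\mathbb H$, and put $\mu=(\kappa^2+|\xi|^2)^{1/2}$. By (2), the energy of $g$ on $\{t>0\}$ is
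$$\int\!\!\int_0^\infty\sum_{j=0}^s\binom sj\mu^{2(s-j)}|\partial_t^j\hat g(t,\xi)|^2\,dt\,d\xi\ \ge\ c_s\int\mu^{2s-1}|\hat f(\xi)|^2\,d\xi.\tag{12}$$
The inequality follows by rescaling $t$ for each $\xi$, and it holds for $\kappa=0$ too. For $\kappa>0$, equality is attained by $\hat g(t,\xi)=\hat f(\xi)h(\mu t)$, with $h$ the minimizer defining $c_s$. This function interpolates $u_f$ on $Z_k$. Taking $\kappa=\kappa_k$ and using dominated convergence gives $\limsup\|g_k\|^2\le I(f)$.

*Step 2: the lower bound.* The function $g_k-u_f$ vanishes on $Z_k$, which fills any given ball $B_r$ for large $k$. By Lemma 2(b), the sequence $(g_k)$ is bounded in $H^s(B_r)$ for every $r$. Pass to a subsequence that realizes $\liminf\|g_k\|$ and converges to some $g$, weakly in $H^s_{\mathrm{loc}}$ and locally uniformly. Then $G=g-u_f$ vanishes on $\mathbb H$, and $\|\nabla^sg\|_2\le\liminf\|g_k\|$.

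Hardy's inequality in $t$ gives $t^{j-s}\nabla^jG\in L^2$ for $j\le s$. By the Leibniz rule, $\nabla^s(\chi_rG)\to\nabla^sG$ in $L^2$ as $r\to\infty$. Apply (12) with $\kappa=0$ to the compactly supported function $u_f+\chi_rG$, and let $r\to\infty$. This gives $\|\nabla^sg\|_2^2\ge I(f)$, and proves (11).

*Step 3: polarization.* Take non-zero, non-negative $f_1,f_2\in C_c^\infty(\mathbb R^{d-1})$ with disjoint supports, and set $u=u_{f_1}$, $v=u_{f_2}$. Interpolation is linear, so we may polarize (11). The first term of $I$ contributes nothing, and the inner product of the two interpolants tends to
$$\lambda=c_s\int|\xi|^{2s-1}\hat f_1(\xi)\overline{\hat f_2(\xi)}\,d\xi .$$
The computation in the proof of Lemma 2(a) applies in dimension $d-1$, with $\kappa=0$ and the non-integer order $s-1/2$. It expresses $\lambda$ as the integral of $f_1(y)f_2(y')$ against a non-vanishing kernel of constant sign. Hence $\lambda\ne0$. ∎
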